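\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\title{Asynchronous gradient descent with unbounded delays:\\
an elementary convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Agents that minimize a common objective over an unreliable network must work
with outdated information, separate clocks and inexact gradients. The main
theorem of Ramaswamy, Redder and Quevedo (2019) states that their iterates
nevertheless approach the minimum set, up to a distance controlled by the
gradient error. We give a short proof in discrete time. It uses no differential
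equation or inclusion, no Lipschitz constant and no theorem from stochastic
approximation. For convex objectives it works under the original assumptions.
For general objectives the printed statement is false: the original argument
takes for granted that stationary points are minimizers and that the agents
receive comparable shares of the step-size. We prove the theorem under these two
premises and show that neither can be deleted. The same proof gives convergence
to a neighborhood of the stationary set when the first premise is replaced by a
Sard-type condition.
\end{abstract}

\section{INTRODUCTION}
In a multi-agent system, the decision variable is often split among agents who
can reach one another only through a lossy network. Suppose that agent $i$ owns
the block $x_i\in\R^{d_i}$ of $x=(x_1,\dots,x_D)\in\R^d$, and that the common
task is to
\begin{equation}\label{problem}
\text{minimize}\quad F(x)=\mathbb{E}\,f(x,\xi).
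\end{equation}
Whenever its clock ticks, an agent takes a sampled gradient step in its own
block. It uses whatever values of the other blocks it has last heard of, and
there is no fixed bound on their age.

Ramaswamy, Redder and Quevedo \cite[Theorem 1]{RRQ} state that this procedure
converges to a small neighborhood of the minimum set of $F$, whose size is
governed by the asymptotic bound $\epsilon$ on the gradient errors. Their
argument first seeks a Lipschitz constant that is uniform in $\xi$. It then
passes to a non-autonomous differential inclusion by means of \cite{RBQ}, which
rests on compactness in function spaces. Finally, it makes the inclusion
autonomous by means of \cite{Borkar} and applies a result from viability theory.

Later work follows the same route. Redder, Ramaswamy and Karl weaken the delay
assumptions for agents with a common clock, by reduction to \cite{RRQ} in
\cite{RRK22} and by the o.d.e.\ method in \cite{RRK23}. For a single agent, the
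closest results are those of Tadi\'c and Doucet \cite{TD}, based on chain
recurrence, and of Bolte, Le, Moulines and Pauwels \cite{BLMP}, based on
differential inclusions. Both also obtain explicit error bounds for more regular
objectives, which we do not attempt. Bertsekas and Tsitsiklis \cite{BT} argue
directly in discrete time, but they treat synchronous updates, Lipschitz
gradients and a bias that vanishes with the step-size.

\subsection{Our Contributions}
Let $Z=\{x:\nabla F(x)=0\}$. We show that the iterates approach $Z$, up to a
distance that vanishes with $\epsilon$, in two cases.
\begin{itemize}
\item[(a)] $F$ is convex. Nothing else is added to the assumptions of
\cite{RRQ}, and $Z$ is the minimum set.
\item[(b)] $F(Z)$ has empty interior, and the step-sizes satisfy a balance
condition (B), which is weaker than the balance used in the proof in \cite{RRQ}.
This includes every $F$ whose stationary points are minimizers, and then $Z$ is
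again the minimum set.
\end{itemize}
\emph{Read literally, for arbitrary $F$ and with no balance condition,
\cite[Theorem 1]{RRQ} is false.} It remains false if ``minimum'' is replaced by
``stationary point''. Section~\ref{sec_examples} gives a counterexample for each
qualification that we make.

The proof consists of one lemma that removes noise and delays, followed by one
deterministic lemma for each case. Beyond calculus, it uses only the
Borel--Cantelli lemma and the almost sure convergence of $L^2$-bounded
martingales.

Several ingredients are known. The Borel--Cantelli treatment of delays follows
\cite{Borkar,RBQ,RRQ}. Absorbing a perturbation into an auxiliary sequence is a
standard device, see for instance \cite{Mania}. Regular values serve as barriers
in \cite[Section 6]{Benaim} and \cite[Lemma 4]{BLMP}; we apply that idea to the
iterates themselves. Condition (B) is a step-size version of the essentially
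cyclic rule of coordinate descent \cite{Tseng}. We know of no earlier source for
the half-space argument that settles the convex case without balance.

\section{The distributed iteration}
We use the model of \cite{RRQ}. Writing $\nabla_i$ for the gradient in the block
$x_i$, the iteration is
\begin{equation}\label{iter}
x_i^{n+1}=x_i^n-\alpha_i^n\bigl(\nabla_i f(\hat X_i^n,\xi^n)+\epsilon_i^n\bigr),
\qquad \alpha_i^n=a(\nu(n,i))\,I(i\in Y^n),
\end{equation}
where\\
\textbf{(i)} $Y^n$ is the set of agents active at time $n$, the local clock is
$\nu(n,i)=\sum_{m=0}^n I(i\in Y^m)$, and $a(\cdot)\ge0$ is a deterministic
step-size sequence;\\
\textbf{(ii)} $\hat X_i^n=(x_1^{n-\tau_{1i}(n)},\dots,x_D^{n-\tau_{Di}(n)})$ is
the view of agent $i$, with random delays $0\le\tau_{ji}(n)\le n$;\\
\textbf{(iii)} $\xi^n$ is a copy of $\xi$ that is independent of
$\mathcal F^n=\sigma(x^m,Y^m,\xi^k: m\le n,\ k<n)$;\\
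\textbf{(iv)} $\epsilon^n=(\epsilon_1^n,\dots,\epsilon_D^n)$ is an additive
error.

As in \cite[Section 3.3]{RRQ}, the variable $\xi$ takes values in a compact
space $\mathcal S$.

\section{Analysis of \eqref{iter}}
\subsection{Assumptions on \eqref{iter}}
\begin{itemize}
\item[\bf(A1)] $\nabla_x f$ is continuous on $\R^d\times\mathcal S$.
\item[\bf(A2)] (i) $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.\\
(ii) For some $\eta\in(0,1)$ we have $a(n)=o(n^{-\eta})$, and all $\tau_{ji}(n)$
are stochastically dominated by one random variable $\bar\tau$ with
$\mathbb E\,\bar\tau^{1/\eta}<\infty$.
\item[\bf(A3)] $\sup_n\norm{x^n}<\infty$ a.s.
\item[\bf(A4)] $\liminf_n\nu(n,i)/n>0$ a.s., for every $i$.
\item[\bf(A5)] $\limsup_n\norm{\epsilon^n}\le\epsilon$ a.s., for a constant
$\epsilon>0$.
\end{itemize}
For non-convex objectives only, we also use the following property of a sample
path.
\begin{itemize}
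\item[\bf(B)] There are $T<\infty$ and times $n_0<n_1<\cdots$ such that
\[
1\le\sum_{n_k\le n<n_{k+1}}\alpha_i^n\le T\qquad\text{for all $i$ and $k$.}
\]
\end{itemize}
We call the interval $[n_k,n_{k+1})$ the $k$-th \emph{round}.

\subsection{Remarks on the assumptions}
\begin{remark}
Each of (A1)--(A5) follows from the assumption of the same name in \cite{RRQ}.
We have dropped local Lipschitz continuity, the step-size conditions numbered
(A2)(ii)--(iv) there, and the restriction $\eta>1/2$. By (A1) and dominated
convergence, $F$ is continuously differentiable and
$\nabla F=\mathbb E\,\nabla_xf(\cdot,\xi)$.
\end{remark}
\begin{remark}
A Lipschitz constant uniform in $\xi$ need not exist under the assumptions of
\cite{RRQ}, contrary to Lemma 1 there. Take $\mathcal S=[0,1]$ and
$\nabla_xf(x,\xi)=\xi\sin(x/\xi^2)$, extended by $0$ at $\xi=0$. This is jointly
continuous, and its Lipschitz constant in $x$ is $1/\xi$ for $\xi>0$. We use
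uniform continuity instead.
\end{remark}

\subsection{Preliminaries and lemmata}
Let $K\subset\R^d$ be a closed ball and let $\theta>0$. A sequence $(y^n)$ in
$K$ is a \emph{$\theta$-descent} if, for all $i$ and $n$,
\begin{equation}\label{descent}
y_i^{n+1}=y_i^n-\alpha_i^nv_i^n,\qquad
\norm{v_i^n-\nabla_iF(z)}\le\theta\quad\text{for all }z\in[y^n,y^{n+1}],
\end{equation}
with some weights $\alpha_i^n\ge0$ such that $\sum_n\alpha_i^n=\infty$ for each
$i$. Here $[y^n,y^{n+1}]$ is the line segment. The next lemma contains all the
probability in the proof.

\begin{lemma}\label{reduce}
Assume (A1)--(A5). Almost surely there is a sequence $(y^n)$ with
$y^n-x^n\to0$ that, for each $\theta>\epsilon$, satisfies \eqref{descent} from
some time on, with the weights of \eqref{iter}.
\end{lemma}
\begin{proof}
By (A4), agent $i$ uses each of $a(1),a(2),\dots$ exactly once. So (A2) and (A4)
give
\[
\sum_n\alpha_i^n=\infty,\qquad
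\sum_n(\alpha_i^n)^2\le\sum_na(n)^2,\qquad
\alpha_i^n=o(n^{-\eta}).
\]

\emph{Delays.} We have
$\sum_{n\ge1}P(\tau_{ji}(n)>n^\eta)\le\sum_{n\ge1}P(\bar\tau^{1/\eta}>n)
\le\mathbb E\,\bar\tau^{1/\eta}$.
By Borel--Cantelli, all delays at time $n$ are eventually at most
$n^\eta\le n/2$. The bracket in \eqref{iter} is bounded along the sample path,
by (A1), (A3) and (A5). Hence $\norm{x^{n+1}-x^n}=o(n^{-\eta})$, and for large
$n$
\begin{equation}\label{delay}
\norm{\hat X_i^n-x^n}\le D\,n^\eta\sup_{m\ge n/2}\norm{x^{m+1}-x^m}
\longrightarrow0.
\end{equation}

\emph{Noise.} Put $M_i^n=\nabla_if(x^n,\xi^n)-\nabla_iF(x^n)$. For each integer
$N$, the variables $M_i^nI(\norm{x^n}\le N)$ are uniformly bounded martingale
differences, and $\alpha_i^n$ is $\mathcal F^n$-measurable. The partial sums of
$\sum_n\alpha_i^nM_i^nI(\norm{x^n}\le N)$ therefore form an $L^2$-bounded
martingale, which converges a.s. By (A3), on almost every path some $N$ makes
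all the indicators equal to $1$. Thus we may define
\[
y_i^n=x_i^n-\sum_{m\ge n}\alpha_i^mM_i^m,
\]
and $y^n-x^n\to0$. By \eqref{iter}, $y_i^{n+1}=y_i^n-\alpha_i^nv_i^n$ with
\[
v_i^n=\nabla_iF(x^n)+\epsilon_i^n
+\bigl[\nabla_if(\hat X_i^n,\xi^n)-\nabla_if(x^n,\xi^n)\bigr].
\]
The last bracket tends to $0$, by \eqref{delay} and uniform continuity on
compact sets. The whole segment $[y^n,y^{n+1}]$ lies within $o(1)$ of $x^n$. So
$\norm{v_i^n-\nabla_iF(z)}\le\epsilon+o(1)$ uniformly on that segment.
\end{proof}

\subsection{On the verifiability of (B)}\label{sec_verify}
Given (A2) and (A4), each of the following implies (B).

\textbf{A common clock.} If all agents are always active, start once $a(n)\le1$
holds for good, and end a round as soon as its steps add up to at least $1$.
Then $T=2$.

\textbf{The balance used in \cite{RRQ}.} There, time is measured by summing
$\max_i\alpha_i^n$, and the limiting matrix of update rates is taken to be
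$\Lambda(t)=\mathrm{diag}(1/D,\dots,1/D)$. This says that in a late interval of
fixed length $s$, the steps of each agent add up to $s/D+o(1)$. Rounds of length
$2D+o(1)$ then give (B) with $T=3$.

\textbf{Step-sizes $a(n)\le C/n$.} This covers the experiments in \cite{RRQ}.
Let $A(n)=\sum_{m=1}^na(m)$. The steps of agent $i$ before time $n$ add up to
$A(\nu(n-1,i))$. By (A4) there is $\rho\in(0,1)$ with
$\rho n\le\nu(n-1,i)\le n$ for all $i$ and all large $n$, so that
\[
0\le A(n)-A(\nu(n-1,i))\le b:=C\log(1/\rho).
\]
Late rounds over which $A$ grows by between $b+1$ and $b+2$ give (B) with
$T=2b+2$.

\subsection{Convergence Analysis of \eqref{iter}}
It remains to locate the limit points of a $\theta$-descent. We fix the ball
$K$. For convex $F$, we look at the half-space beyond the highest limit point
and show that the sequence cannot keep visiting it.

\begin{lemma}\label{convex}
Let $F$ be convex. For every $\delta>0$ there is $\theta>0$ such that every
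$\theta$-descent in $K$ satisfies $\limsup_n\dist(y^n,Z)\le\delta$.
\end{lemma}
\begin{proof}
Otherwise, for each $k$, some $(1/k)$-descent has a limit point $q_k$ with
$\dist(q_k,Z)\ge\delta$. Let $p_k$ be a limit point of the same descent at which
$F$ is largest. Along a subsequence, $p_k\to p$ and $q_k\to q\notin Z$. Then
$F(p)\ge F(q)>\inf F$, so $g:=\nabla F(p)\ne0$ by convexity. Let $\gamma$ be the
smallest non-zero number among $\norm{g_1},\dots,\norm{g_D}$.

The convex function $G(x)=F(x)-\ip gx$ is minimized at $p$, and $\nabla F=g$ at
each of its minimizers. By compactness there is $\beta>0$ such that
\begin{equation}\label{near}
x\in K,\quad G(x)\le G(p)+3\beta
\quad\Longrightarrow\quad\norm{\nabla F(x)-g}\le\gamma/4.
\end{equation}
Fix $k$ with $1/k\le\gamma/4$ and $G(p_k)\le G(p)+\beta$, and let $(y^n)$ be the
$k$-th descent. After discarding finitely many terms, $F(y^n)\le F(p_k)+\beta$
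for all $n$. Put
\[
H=\{x:\ip g{x-p_k}\ge-\beta\}.
\]

Suppose that $y^{n+1}\in H$. Then $G(y^{n+1})\le G(p_k)+2\beta$, so \eqref{near}
and \eqref{descent} give $\norm{v_i^n-g_i}\le\gamma/2$. It follows that
$\ip{g_i}{v_i^n}\ge\frac12\norm{g_i}^2$ for every $i$, trivially so when
$g_i=0$. Hence
\begin{equation}\label{linear}
\ip g{y^n}\ge\ip g{y^{n+1}}+\tfrac12\sum_i\alpha_i^n\norm{g_i}^2,
\end{equation}
and in particular $y^n\in H$.

Since $p_k$ is a limit point, infinitely many terms lie in $H$. By backward
induction they all do, and \eqref{linear} holds for every $n$. Summing it gives
$\ip g{y^n}\to-\infty$, which is impossible in $K$.
\end{proof}

For general $F$, we show that from one round to the next the objective cannot
climb past a regular value.

\begin{lemma}\label{rounds}
Let $F(Z)$ have empty interior and fix $T$. For every $\delta>0$ there is
$\theta>0$ such that every $\theta$-descent in $K$ whose weights obey (B) with
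this $T$ satisfies $\limsup_n\dist(y^n,Z)\le\delta$.
\end{lemma}
\begin{proof}
Put $u_k=F(y^{n_k})$ and
$E_k=\sum_{n_k\le n<n_{k+1}}\sum_i\alpha_i^n\norm{v_i^n}^2$. By the mean value
theorem, $F(y^n)-F(y^{n+1})=\sum_i\alpha_i^n\ip{\nabla_iF(z)}{v_i^n}$ for some
$z\in[y^n,y^{n+1}]$. Use $2\ip hv\ge\norm v^2-\norm{v-h}^2$ and sum over a round
to get
\begin{equation}\label{energy}
0\le E_k\le2(u_k-u_{k+1})+DT\theta^2.
\end{equation}
By Cauchy--Schwarz and the upper bound in (B), any two iterates of round $k$ are
within $\sqrt{TE_k}$ of each other. By the lower bound, each agent $i$ has a
time $n$ in the round with $\norm{v_i^n}^2\le E_k$. Writing $\omega$ for the
modulus of continuity of $\nabla F$ on $K$, we obtain
\begin{equation}\label{grad}
\norm{\nabla_iF(y^m)}\le\theta+\sqrt{E_k}+\omega\bigl(\sqrt{TE_k}\bigr)
\quad\text{for all $i$ and all $m$ in round $k$.}
\end{equation}

Let $\beta>0$. Since $\R\setminus F(Z)$ is dense, it contains a finite set
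$\mathcal C$ that meets every open subinterval of $F(K)$ of length $\beta$.
Suppose that $u_k\le c\le u_{k+1}$ for some $c\in\mathcal C$. By \eqref{energy},
both $E_k$ and $|u_k-c|$ are at most $DT\theta^2$. By \eqref{grad}, the value of
$\norm{\nabla F}+|F-c|$ at $y^{n_k}$ then has a bound that tends to $0$ with
$\theta$ and does not depend on the descent. But this function has a positive
minimum on $K$, because $c\notin F(Z)$. So for small $\theta$, the sequence
$(u_k)$ never crosses a point of $\mathcal C$ upwards.

It therefore crosses each point of $\mathcal C$ downwards at most once. Hence
$u_k-u_{k+1}\le\beta$ for all large $k$, and \eqref{energy} gives
$E_k\le2\beta+DT\theta^2$. Choosing first $\beta$ and then $\theta$ small, we
see from \eqref{grad} that $\limsup_n\norm{\nabla F(y^n)}$ can be made as small
as we wish. This suffices, since $\norm{\nabla F}$ is bounded away from $0$ on
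the compact set $\{x\in K:\dist(x,Z)\ge\delta\}$.
\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A5), fix $R$ and $T$, and consider either of the following cases:
\begin{itemize}
\item[(a)] $F$ is convex;
\item[(b)] $F(Z)$ has empty interior, and the sample path satisfies (B) with
constant $T$.
\end{itemize}
There is a deterministic function $r$, with $r(\epsilon)\to0$ as
$\epsilon\downarrow0$, such that
\[
\limsup_{n\to\infty}\dist(x^n,Z)\le r(\epsilon)
\]
on almost every such path with $\sup_n\norm{x^n}\le R$. For given blocks, $r$
depends only on $F$, $R$ and, in case (b), $T$. If $\epsilon^n\to0$ a.s., then
$\dist(x^n,Z)\to0$ on almost every such path.

The set $Z$ is the minimum set of $F$ in case (a). If $F$ is any objective whose
stationary points are minimizers, then $Z$ is again the minimum set, and the
condition on $F(Z)$ in (b) holds automatically.
\end{theorem}
\begin{proof}
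Let $K$ be the closed ball of radius $R+1$ about the origin. Let $r(\epsilon)$
be the supremum of $\limsup_n\dist(y^n,Z)$ over all $2\epsilon$-descents in $K$,
restricted in case (b) to those obeying (B) with constant $T$; the empty
supremum is $0$. By Lemma~\ref{convex} or Lemma~\ref{rounds},
$r(\epsilon)\to0$. By Lemma~\ref{reduce}, a tail of $(x^n)$ is within $o(1)$ of
such a descent, which proves the bound. If $\epsilon^n\to0$, apply the bound
with $\epsilon=1,\frac12,\frac13,\dots$. Finally, if all stationary points are
minimizers, as they are for convex $F$, then $F(Z)$ has at most one element.
\end{proof}

\begin{remark}
By (A3), the events $\{\sup_n\norm{x^n}\le R\}$, $R=1,2,\dots$, cover almost all
paths. The radius is localized in the same way in \cite[Theorem 2.1]{TD}. By
Sard's theorem, $F(Z)$ has empty interior for every $F\in C^d(\R^d)$.
\end{remark}

\begin{remark}
The argument in \cite{RRQ} ends with the relation
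$\norm{\nabla F(x^\infty)}\le D\epsilon$ for a limit $x^\infty$ of the iterates.
Whenever this limit exists, Lemma~\ref{reduce} gives the sharper bound
$\norm{\nabla_iF(x^\infty)}\le\epsilon$ for all $i$, for any $F$ and without
(B). Indeed, let $h=\nabla_iF(x^\infty)$. If $\norm h>\theta>\epsilon$, then
$\ip h{v_i^n}\ge\norm h(\norm h-\theta)-o(1)$. So $\ip h{y_i^n}\to-\infty$, a
contradiction.
\end{remark}

\section{The Algorithm}
Algorithm 1 of \cite{RRQ} is \eqref{iter} with $\epsilon^n=0$ and with $n$
counting the ticks of the network. At each tick, every agent sends its
time-stamped view to its neighbors and keeps the newest value it has seen of
each block. We state the network requirement in the form in which the proof of
\cite[Lemma 4]{RRQ} uses it, that is, with independence over time and a uniform
lower bound.
\begin{itemize}
\item[\bf(A6)] Link outcomes at different ticks are independent. There is $p>0$
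such that, for all $j\ne i$ and all $t$, the links of some simple path from $j$
to $i$ succeed in turn at ticks $t,t+1,\dots$ with probability at least $p$.
\end{itemize}

\begin{theorem}
Assume (A1), (A2)(i), (A3), (A4) and (A6), and that $a(n)\le\kappa a(m)$ for
some $\kappa$ and all $m\le n$. Then the algorithm satisfies $\dist(x^n,Z)\to0$
a.s., provided that $F$ is convex, or that $F(Z)$ has empty interior and (B)
holds a.s.
\end{theorem}
\begin{proof}
For $m\le n$, the $m$ ticks before time $n$ contain $\lfloor m/D\rfloor$
disjoint intervals of $D$ ticks. Each offers an independent chance, of at least
$p$, to carry the current value of $x_j$ to agent $i$. Hence
$P(\tau_{ji}(n)>m)\le(1-p)^{\lfloor m/D\rfloor}$, and this is trivial for $m>n$.
So the delays are dominated by a variable with finite second moment. Also,
$\frac n2a(n)^2\le\kappa^2\sum_{m\ge n/2}a(m)^2\to0$. Thus (A2)(ii) holds with
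$\eta=1/2$. Apply Theorem~\ref{main} for all integers $R$ and $T$.
\end{proof}

\section{Counterexamples}\label{sec_examples}
In all three examples $f=F$, there are no delays, and $a(n)=(n+1)^{-3/4}$. They
satisfy (A1)--(A5) in the stronger form printed in \cite{RRQ}, with $\eta=2/3$.

\begin{example}[The roles of $Z$ and $R$]
Let $D=1$. An error-free run that starts at a stationary point stays there. So
convergence to the minimum set can be guaranteed only if all stationary points
are minimizers. Next, let $F(x)=\log(1+x^2)$. For any $\epsilon>0$ there are
arbitrarily large $x^0$ with $|F'(x^0)|\le\epsilon$, and the errors
$\epsilon^n=-F'(x^0)$ hold the iterates at $x^0$. So the radius must be allowed
to depend on $R$.
\end{example}

\begin{example}[Condition (B) cannot be deleted]
We use the cycle along six edges of a cube from Powell's work on coordinate
search \cite{Powell}. Let $D=d=3$ and
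\[
F(x)=(x_1x_2+x_2x_3+x_3x_1)^2.
\]
Since $\ip x{\nabla F(x)}=4F(x)$, every stationary point is a global minimizer.
Divide time into consecutive phases $k=0,1,\dots$ of $2^k$ ticks, and let agents
$1,2,3,1,\dots$ in turn be the only active agent of a phase. Then
$\nu(n,i)\ge n/16$ from phase $3$ on, so (A4) holds. The steps of phase $k$ add
up to $s_k\ge2^k\,2^{-3(k+1)/4}$, which tends to infinity.

Start at $(-1,1,-1)$. During phase $k$, give the active agent the error
$2\sigma/s_k$, where $\sigma$ is its coordinate at the start of the phase; the
other errors are $0$. When the two idle coordinates are $1$ and $-1$, we have
$F=1$ and the active partial derivative vanishes, whatever the active coordinate
is. The phase then moves that coordinate from $\sigma$ to $-\sigma$. The first
three phases are of this kind:
\[
(-1,1,-1)\to(1,1,-1)\to(1,-1,-1)\to(1,-1,1).
\]
They end at the negative of the starting point, so the pattern repeats. The
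iterates are bounded and $\epsilon^n\to0$, so (A5) holds for every $\epsilon>0$.
Yet $F(x^n)=1$ for all $n$, and the iterates stay a fixed distance away from
$Z=\{F=0\}$.
\end{example}

\begin{example}[The condition on $F(Z)$ cannot be deleted]
The corresponding phenomenon for gradient flows appears in Hurley \cite{Hurley}.
By Whitney \cite{Whitney}, there is a $C^2$ function $W$ on a Euclidean space
that is not constant on some arc $\Gamma$ of its critical points. Passing to a
subarc and rescaling, let $W(w_\pm)=\pm1$ at the ends $w_\pm$ of $\Gamma$. Take
$D=1$, so that (B) holds, and $F(w,t)=W(w)\sin t$. Then
$-\nabla F(w_\pm,t)=(0,\mp\cos t)$.

For $k\ge1$, join $w_+$ to $w_-$ by a polygonal path $\Gamma_k$, within distance
$1$ of $\Gamma$, on which $\norm{\nabla W}<1/k$. Let lap $k$ of the iterates be
\[
(w_+,\tfrac\pi2)\to(w_+,-\tfrac\pi2)\to(w_-,-\tfrac\pi2)
\to(w_-,\tfrac\pi2)\to(w_+,\tfrac\pi2).
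\]
Move $t$ with steps of length $\alpha^n(\cos t+1/k)$, and move $w$ along
$\Gamma_k$ with steps of length $\alpha^n/k$. Shorten any step that would pass a
corner. Each lap ends because $\sum_n\alpha^n=\infty$. At a shortened $t$-step
we have $\cos t\le2\alpha^n$. So this motion is \eqref{iter} with
$\norm{\epsilon^n}\le2/k+2\alpha^n\to0$. However, $(w_+,0)$ is a limit point,
and $\norm{\nabla F(w_+,0)}=1$.
\end{example}

\section{Conclusions}
After subtracting the tail of one martingale, delayed asynchronous stochastic
gradient descent becomes a deterministic block descent with small errors. For a
convex objective, a linear function locates its limit points, however unevenly
the agents take turns. For other objectives, one inequality per round suffices,
provided the steps are balanced and the regular values are dense. We have not
estimated how fast $r(\epsilon)$ tends to zero. It would be interesting to do so
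in the convex case without balance.

\end{document}
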